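\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\LL}{\mathbb{L}^2}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\pa}{\partial}

\title{\bf On Discounted Infinite-Time Mean Field Games:\\
A Proof by One Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
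\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Song and Yang on
one-dimensional discounted mean field games with additive noise: the
infinite-time forward-backward stochastic differential equations (FBSDEs) of
the game define a Lipschitz viscosity solution of a distribution-dependent
elliptic partial differential equation (PDE). We assume that the Hamiltonian
has Lipschitz derivatives satisfying a strong monotonicity condition. This
follows from the hypotheses of Song and Yang, once a necessary absolute value
is restored in one of them. Existence, uniqueness and stability for the FBSDEs
all come from one explicit contraction. Neither the method of continuation nor
the Yamada--Watanabe coupling is needed. For their games, which have linear
drift and convex cost, we also obtain a Lipschitz feedback Nash equilibrium.
\end{abstract}

\noindent{\bf Keywords.} discounted mean field games, infinite-time FBSDEs,
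monotone operators, weak uniqueness, viscosity solutions.

\section{Introduction}

Mean field games go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e
and Caines \cite{HMC}; the probabilistic theory is presented in \cite{CD}. We
are concerned with the discounted infinite-time model of Song and Yang
\cite{SY}. Given a flow $(\mu_t)_{t\ge0}$ of population distributions and a
rate $r>0$, a player starting from $x\in\R$ chooses a control $\beta$ to
minimize
\begin{equation}\label{eq:cost}
J(\beta)\triangleq\E\int_0^\infty e^{-rt}f(X^{x,\beta}_t,\mu_t,\beta_t)\,\rd t,
\qquad
X^{x,\beta}_t=x+\int_0^t b(X^{x,\beta}_s,\mu_s,\beta_s)\,\rd s+B_t .
\end{equation}
At equilibrium, the optimal states reproduce the flow. Let
$H(x,\mu,y)\triangleq\min_a\{b(x,\mu,a)y+f(x,\mu,a)\}$. The maximum principle
leads to one FBSDE for the population,
\begin{equation}\label{eq:pop}
\begin{cases}
\rd X^\xi_t=\pa_yH(X^\xi_t,\cL_{X^\xi_t},Y^\xi_t)\,\rd t+\rd B_t,
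 \qquad X^\xi_0=\xi,\\
\rd Y^\xi_t=\big[rY^\xi_t-\pa_xH(X^\xi_t,\cL_{X^\xi_t},Y^\xi_t)\big]\rd t
 +Z^\xi_t\,\rd B_t,
\end{cases}
\end{equation}
where $\cL$ denotes the law, and to another for the individual player,
\begin{equation}\label{eq:ind}
\begin{cases}
\rd X^{x,\xi}_t=\pa_yH(X^{x,\xi}_t,\cL_{X^\xi_t},Y^{x,\xi}_t)\,\rd t+\rd B_t,
 \qquad X^{x,\xi}_0=x,\\
\rd Y^{x,\xi}_t=\big[rY^{x,\xi}_t
 -\pa_xH(X^{x,\xi}_t,\cL_{X^\xi_t},Y^{x,\xi}_t)\big]\rd t
 +Z^{x,\xi}_t\,\rd B_t .
\end{cases}
\end{equation}

We take the main theorem of \cite{SY} to be its concluding Theorem 6.8,
together with the solvability, law invariance and continuity on which that
statement rests. It concerns a linear drift and a strongly convex cost whose
constants satisfy an explicit inequality. It asserts that
\eqref{eq:pop}--\eqref{eq:ind} are uniquely solvable, that
$\cV(x,\cL_\xi)\triangleq Y^{x,\xi}_0$ is well defined and Lipschitz, and that
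$\cV$ is a viscosity solution of
\begin{equation}\label{eq:pde}
\begin{split}
r\cU(x,\mu)={}&\pa_xH(x,\mu,\cU(x,\mu))
 +\pa_yH(x,\mu,\cU(x,\mu))\,\pa_x\cU(x,\mu)+\tfrac12\pa_{xx}\cU(x,\mu)\\
&+\int_\R\Big[\pa_\mu\cU(x,\mu,v)\,\pa_yH(v,\mu,\cU(v,\mu))
 +\tfrac12\pa_v\pa_\mu\cU(x,\mu,v)\Big]\mu(\rd v).
\end{split}
\end{equation}
This PDE is the $x$-derivative of the elliptic master equation.

Monotone FBSDEs are usually solved by the method of continuation of Hu and
Peng \cite{HP}. Peng and Shi \cite{PS} carried it to infinite time, and
Bayraktar and Zhang \cite{BZ} and Hua and Luo \cite{HL} to infinite-time
McKean--Vlasov equations. The proof in \cite{SY} imports solvability from
\cite[Theorem 2.1]{BZ}, which uses continuation and an existence theorem for
infinite-time backward equations. It then proves a Yamada--Watanabe theorem by
means of regular conditional probabilities, and obtains Lipschitz continuity
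from four further It\^o estimates. The sequel \cite{SY2} relies on the same
existence theorem and the same type of estimates, and proves the flow property
in detail.

Our proof is based on the following observation. If the discount is split
equally between the forward and backward equations, each FBSDE becomes a fixed
point problem for $\Theta=(X,Y)$ in a Hilbert space:
\begin{equation}\label{eq:fix}
\Theta=R\big(\xi,\lambda\Theta-\Lambda(\Theta)\big).
\end{equation}
Here $\lambda>0$ is free, $\Lambda$ is Lipschitz and strongly monotone, and
$R(\xi,\cdot)$ is an explicit affine map with Lipschitz constant at most
$1/\lambda$. For large $\lambda$, the map $\lambda I-\Lambda$ has Lipschitz
constant less than $\lambda$. So the right side of \eqref{eq:fix} is a
contraction, and this gives existence, uniqueness and Lipschitz dependence
together. The construction also works on the canonical space, so law
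invariance follows by substitution.

We prove the whole theorem in this way, as Theorem \ref{thm:main}, under the
Lipschitz and monotonicity conditions on $H$ in Assumption \ref{as:H}. The
hypotheses of \cite{SY} imply these conditions. One of those hypotheses has to
be read with $|b_3|$ in place of $b_3$, because the theorem is otherwise false
(Remark \ref{rem:sign}). Our monotonicity constant need only be positive,
whereas \cite{SY,SY2} require it to exceed $r/2$. No result on backward or
forward-backward equations is quoted. Beyond basic analysis and stochastic
calculus, we use only It\^o's formula along a flow of measures.

Several ingredients are borrowed. The estimate for $\lambda I-\Lambda$ is
Zarantonello's \cite{Za}, and composing it with a resolvent is the classical
forward-backward splitting of monotone operator theory; see \cite{LM}.
Decoupling a linear FBSDE through $Y-X$ is the first step of the continuation
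arguments in \cite{PS} and \cite[Lemma 2.1]{BZ}. Meynard \cite{Me} uses
monotone operator iterations to approximate finite-time mean field FBSDEs, and
\cite[Theorem 2.2]{BZ} uses a direct contraction under a weak coupling
condition. The arguments of Sections \ref{sec:rep} and \ref{sec:visc} are
standard in kind and are credited where they occur. Our contribution is the
reduction to \eqref{eq:fix} and the shorter proof that results.

The paper proceeds as follows. Section \ref{sec:pre} fixes the notation and
the assumption on $H$, and Section \ref{sec:game} checks this assumption for
the games of \cite{SY}. Section \ref{sec:fbsde} solves the FBSDEs. Section
\ref{sec:rep} constructs $\cV$ and the equilibrium, and Section
\ref{sec:visc} proves the viscosity property.

\section{Preliminaries}\label{sec:pre}

A \emph{set-up} is a complete probability space with a $\sigma$-field $\cF_0$
containing the null sets, a real Brownian motion $B$ independent of $\cF_0$,
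and the filtration $\cF_t=\cF_0\vee\sigma(B_s:s\le t)$. On a set-up, every
square-integrable martingale is its initial value plus an It\^o integral
against $B$. For fixed $t$, the filtration $(\cF_{t+s})_{s\ge0}$ and the
Brownian motion $(B_{t+s}-B_t)_{s\ge0}$ form the \emph{shifted set-up}.

We write $|\xi|_2=(\E|\xi|^2)^{1/2}$, and $\LL(\cF_0)$ for the
square-integrable $\cF_0$-measurable variables. Let $\cP_2$ be the space of
laws on $\R$ with finite second moment, $\cW_2$ its Wasserstein distance, and
$\bar\mu$ the mean of $\mu$. We have
$\cW_2(\cL_\xi,\cL_{\xi'})\le|\xi-\xi'|_2$. If $\cF_0$ carries a uniform
variable, any two laws can be realized in $\LL(\cF_0)$ with equality.

Throughout, $\rho\triangleq r/2$. Let $L^2_r$ be the Hilbert space of
progressively measurable processes, with values in $\R$ or $\R^2$ according to
context, defined by
\[
\langle u,v\rangle\triangleq\E\int_0^\infty e^{-rt}\,u_t\cdot v_t\,\rd t,
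\qquad \|u\|^2\triangleq\langle u,u\rangle<\infty .
\]
A \emph{solution} of an FBSDE is always a triple $X,Y,Z\in L^2_r$ with $X,Y$
continuous. Since $Y$ determines $Z$, we often write only $\Theta=(X,Y)$.
Differences are denoted by $\Delta$, so that $\Delta x=x-x'$.

For $\lambda>0$, the two operators
\begin{equation}\label{eq:conv}
(I_\lambda g)_t\triangleq\int_0^t e^{(\rho-\lambda)(t-s)}g_s\,\rd s,\qquad
(K_\lambda g)_t\triangleq
\E\Big[\int_t^\infty e^{-(\rho+\lambda)(s-t)}g_s\,\rd s\,\Big|\,\cF_t\Big]
\end{equation}
map $L^2_r$ into itself. Indeed, if $u$ is either process, then
$e^{-\rho t}|u_t|_2\le\int_0^\infty e^{-\lambda|t-s|}e^{-\rho s}|g_s|_2\,\rd s$,
and Young's convolution inequality applies. At $t=0$, Cauchy--Schwarz gives
\begin{equation}\label{eq:trace}
|(K_\lambda g)_0|_2\le(2\lambda)^{-1/2}\|g\| .
\end{equation}

\begin{lem}\label{lem:ibp}
Let $P,Q,p,q,Z\in L^2_r$ satisfy $P_t=\int_0^tp_s\,\rd s$ and
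$\rd Q_t=q_t\,\rd t+Z_t\,\rd B_t$. Then
$\langle p,Q\rangle+\langle P,q\rangle=r\langle P,Q\rangle$.
\end{lem}

\begin{proof}
Since $\sup_{t\le T}|P_t|$ is square integrable, $\int e^{-rt}PZ\,\rd B$ is a
martingale. Hence
\[
e^{-rT}\E[P_TQ_T]=\E\int_0^Te^{-rt}(p_tQ_t+P_tq_t-rP_tQ_t)\,\rd t .
\]
The right side converges as $T\to\infty$. The left side is integrable in $T$,
so the limit is $0$.
\end{proof}

The main theorem uses only the following property of the Hamiltonian.

\begin{assum}\label{as:H}
The derivatives $\pa_xH,\pa_yH$ exist and are Lipschitz on
$\R\times\cP_2\times\R$. There are $\kappa>0$ and $c\ge0$ such that, for any
two points $(x,\mu,y)$ and $(x',\mu',y')$,
\begin{equation}\label{eq:mono}
\Delta x\,\Delta(\pa_xH)-\Delta y\,\Delta(\pa_yH)
\ge\kappa\big(|\Delta x|^2+|\Delta y|^2\big)
+c\big(|\Delta x|^2-\cW_2^2(\mu,\mu')\big).
\end{equation}
\end{assum}

This is a weaker form of \cite[Assumption 3.1]{SY2}.

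Finally, let $\pa_\mu\Psi(x,\mu,v)$ denote the Lions derivative. As in
\cite{SY}, a \emph{test function} is a continuous
$\Psi:\R\times\cP_2\to\R$ with jointly continuous derivatives $\pa_x\Psi$,
$\pa_{xx}\Psi$, $\pa_\mu\Psi$, $\pa_x\pa_\mu\Psi$, $\pa_v\pa_\mu\Psi$, for
which $\int|\pa_\mu\Psi(x,\mu,v)|^2\mu(\rd v)$ and
$\sup_v|\pa_v\pa_\mu\Psi(x,\mu,v)|$ are bounded on compact subsets of
$\R\times\cP_2$. We use It\^o's formula in the following form
\cite[Proposition 5.102]{CD}. For $i=1,2$, let
$\rd X^i_t=g^i_t\,\rd t+\rd B_t$, where $X^i_0\in\LL(\cF_0)$ and
$g^i\in L^2_r$. Put $\mu_t=\cL_{X^2_t}$. Then every test function satisfies
\begin{equation}\label{eq:ito}
\begin{split}
\rd\Psi(X^1_t,\mu_t)={}&
\big[g^1_t\,\pa_x\Psi+\tfrac12\pa_{xx}\Psi\big](X^1_t,\mu_t)\,\rd t
+\pa_x\Psi(X^1_t,\mu_t)\,\rd B_t\\
&+\tilde\E\big[\pa_\mu\Psi(X^1_t,\mu_t,\tilde X^2_t)\,\tilde g^2_t
+\tfrac12\pa_v\pa_\mu\Psi(X^1_t,\mu_t,\tilde X^2_t)\big]\rd t,
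\end{split}
\end{equation}
where $\tilde\E$ integrates over an independent copy $(\tilde X^2,\tilde g^2)$
of $(X^2,g^2)$.

\section{The discounted game and its Hamiltonian}\label{sec:game}

The admissible controls in \eqref{eq:cost} are the real processes
$\beta\in L^2_r$.

\begin{assum}\label{as:game}
We have $b(x,\mu,a)=b_1x+b_2\bar\mu+b_3a$ and
$f(x,\mu,a)=f_0(x,\mu)+f_1(x,a)$, where $f_0,f_1$ are Borel and grow at most
quadratically. There are positive constants $b_4,\iota,\eta,\ell,\zeta$ with
the following properties.

(i) $f_0$ is convex and $C^1$ in $x$, and
$|\Delta(\pa_xf_0)|\le b_4(|\Delta x|+\cW_2(\mu,\mu'))$.

(ii) $f_1$ is $C^1$ with Lipschitz gradient,
$f_1(x,a)-\iota x^2-\eta a^2$ is convex, and
$|\Delta(\pa_af_1)|\le\ell|\Delta x|+\zeta|\Delta a|$.

(iii) The following constant is positive:
\begin{equation}\label{eq:kappa}
\kappa\triangleq\min\Big\{2\iota-b_4,\ \frac{2b_3^2\eta}{\zeta^2}\Big\}
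-\frac{|b_3|\ell}{2\eta}-\frac{|b_2|}{2}.
\end{equation}
\end{assum}

\begin{rem}\label{rem:sign}
Theorems 4.4 and 6.8 of \cite{SY} assume (i) and (ii), a condition on
$b_1,b_2$ which implies $b_1<r/2$, and
\begin{equation}\label{eq:SY}
\min\Big\{2\iota-\frac{\ell^2}{2\eta}-2b_4,\ \frac{2b_3^2\eta}{\zeta^2}\Big\}
-\frac{|b_3|\ell}{2\eta}-\frac{|b_2|}{2}>\frac r2 ,
\end{equation}
which implies (iii). In \cite{SY}, \eqref{eq:SY} is printed with $b_3\ell$
instead of $|b_3|\ell$, although the estimates leading to it produce
$|b_3|\ell$. The absolute value is necessary. Take
\[
r=2,\quad b=-10a,\quad f_0=-2x\bar\mu,\quad f_1=\tfrac12(x^2+a^2),\quad
\iota=\eta=\tfrac12,\quad\ell=\zeta=1,\quad b_4=2 .
\]
These data satisfy the hypotheses without the absolute value. For a solution
of \eqref{eq:pop}, the means $u_t=\E X^\xi_t$ and $v_t=\E Y^\xi_t$ would
satisfy $\dot u=-100v$ and $\dot v=u+2v$. The eigenvalues are
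$1\pm i\sqrt{99}$, so $e^{-t}(u_t,v_t)$ is periodic. Hence there is no
solution in $L^2_r$ when $\E\xi\ne0$.
\end{rem}

\begin{lem}\label{lem:H}
Under Assumption \ref{as:game}, the minimum defining $H$ is attained at a
unique point $\hat\alpha(x,y)$, the function $\hat\alpha$ is Lipschitz, and
Assumption \ref{as:H} holds.
\end{lem}

\begin{proof}
By strong convexity, the minimizer $a=\hat\alpha(x,y)$ is the unique root of
$\pa_af_1(x,a)=-b_3y$. Condition (ii) therefore gives $2\eta\le\zeta$ and
\begin{equation}\label{eq:alpha}
2\eta|\Delta a|\le|b_3\Delta y|+\ell|\Delta x|,\qquad
\zeta|\Delta a|\ge|b_3\Delta y|-\ell|\Delta x| .
\end{equation}
By the first inequality, $\hat\alpha$ is Lipschitz. By the envelope theorem,
\[
\pa_yH=b_1x+b_2\bar\mu+b_3a,\qquad
\pa_xH=b_1y+\pa_xf_0(x,\mu)+\pa_xf_1(x,a),
\]
and these are Lipschitz too. Write $W=\cW_2(\mu,\mu')$. The left side of
\eqref{eq:mono} equals
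\begin{multline*}
\Delta x\,\Delta(\pa_xf_1)+\Delta a\,\Delta(\pa_af_1)
+\Delta x\,\Delta(\pa_xf_0)-b_2\,\Delta y\,\Delta\bar\mu\\
\ge2\iota|\Delta x|^2+2\eta|\Delta a|^2
-\frac{b_4}2\big(|\Delta x|^2+W^2\big)-\frac{|b_2|}2\big(|\Delta y|^2+W^2\big),
\end{multline*}
by (i), (ii) and $|\Delta\bar\mu|\le W$. The second inequality in
\eqref{eq:alpha} and $2\eta\le\zeta$ give
\[
2\eta|\Delta a|^2
\ge\frac{2\eta}{\zeta^2}\big(b_3^2|\Delta y|^2-2|b_3|\ell\,|\Delta x\,\Delta y|\big)
\ge\frac{2b_3^2\eta}{\zeta^2}|\Delta y|^2
-\frac{|b_3|\ell}{2\eta}\big(|\Delta x|^2+|\Delta y|^2\big).
\]
So \eqref{eq:mono} holds with $\kappa$ as in \eqref{eq:kappa} and
$c=(b_4+|b_2|)/2$.
\end{proof}

\section{Infinite-time McKean--Vlasov FBSDEs}\label{sec:fbsde}

In this section, we work on an arbitrary set-up.

\subsection{A linear FBSDE}

\begin{lem}\label{lem:lin}
Let $\lambda>0$. For $\xi\in\LL(\cF_0)$ and $w=(w^1,w^2)\in L^2_r$, the FBSDE
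\begin{equation}\label{eq:lin}
\begin{cases}
\rd X_t=(\rho X_t-\lambda Y_t+w^2_t)\,\rd t+\rd B_t,\qquad X_0=\xi,\\
\rd Y_t=(\rho Y_t-\lambda X_t+w^1_t)\,\rd t+Z_t\,\rd B_t
\end{cases}
\end{equation}
has a unique solution $\Theta=R(\xi,w)$. For two sets of data,
\begin{equation}\label{eq:linest}
\|\Delta\Theta\|\le\lambda^{-1/2}|\Delta\xi|_2+\lambda^{-1}\|\Delta w\|,\qquad
|\Delta Y_0|_2\le|\Delta\xi|_2+\lambda^{-1/2}\|\Delta w\| .
\end{equation}
\end{lem}

\begin{proof}
In the unknowns $D=Y-X$ and $X$, the system is triangular:
\[
\begin{aligned}
\rd D_t&=\big[(\rho+\lambda)D_t+w^1_t-w^2_t\big]\rd t+(Z_t-1)\,\rd B_t,\\
\rd X_t&=\big[(\rho-\lambda)X_t-\lambda D_t+w^2_t\big]\rd t+\rd B_t .
\end{aligned}
\]
It is solved in $L^2_r$ by
\begin{equation}\label{eq:explicit}
D=K_\lambda(w^2-w^1),\qquad
X_t=e^{(\rho-\lambda)t}\xi+B_t
+I_\lambda\big((\rho-\lambda)B-\lambda D+w^2\big)_t .
\end{equation}
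Here $Z$ comes from the representation of the square-integrable martingale
$e^{-(\rho+\lambda)t}D_t+\int_0^te^{-(\rho+\lambda)s}(w^2_s-w^1_s)\,\rd s$.
It is square integrable on $[0,T]\times\Omega$ for each $T$, and It\^o's
formula gives
\[
\E\int_0^Te^{-rt}Z_t^2\,\rd t\le e^{-rT}\E Y_T^2+2\|Y\|\,\|w^1-\lambda X\| .
\]
The first term on the right is integrable in $T$, so $Z\in L^2_r$.

Now take any two solutions with the same $\xi$, and apply Lemma \ref{lem:ibp}
to $P=\Delta X$ and $Q=\Delta Y$. Since $2\rho=r$, the terms
$\langle\Delta X,\Delta Y\rangle$ cancel, leaving
\[
\lambda\|\Delta\Theta\|^2=\langle\Delta\Theta,\Delta w\rangle .
\]
This proves uniqueness, and the first estimate when $\Delta\xi=0$. By
\eqref{eq:explicit}, changing $\xi$ by $\Delta\xi$ adds
$e^{(\rho-\lambda)t}\Delta\xi\,(1,1)$ to $\Theta$. This process has norm
$\lambda^{-1/2}|\Delta\xi|_2$, so the first estimate holds in general. The
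second follows from $Y_0=\xi+D_0$ and \eqref{eq:trace}.
\end{proof}

\subsection{Solvability by one contraction}

\begin{thm}\label{thm:contr}
Let $0<\kappa\le L$, and let $\Lambda=(\Lambda^1,\Lambda^2)$ map the space of
$\R^2$-valued processes in $L^2_r$ into itself, with
\begin{equation}\label{eq:Lambda}
\|\Lambda(\Theta)-\Lambda(\Theta')\|\le L\|\Delta\Theta\|,\qquad
\langle\Lambda(\Theta)-\Lambda(\Theta'),\Delta\Theta\rangle
\ge\kappa\|\Delta\Theta\|^2 .
\end{equation}
Then, for each $\xi\in\LL(\cF_0)$, the FBSDE
\begin{equation}\label{eq:abs}
\begin{cases}
\rd X_t=\big[\rho X_t-\Lambda^2(\Theta)_t\big]\rd t+\rd B_t,\qquad X_0=\xi,\\
\rd Y_t=\big[\rho Y_t-\Lambda^1(\Theta)_t\big]\rd t+Z_t\,\rd B_t
\end{cases}
\end{equation}
has a unique solution. If $\Theta'$ is the solution for another such pair
$(\xi',\Lambda')$, then
\begin{equation}\label{eq:stab}
\|\Delta\Theta\|+|\Delta Y_0|_2
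\le C\big(|\Delta\xi|_2+\|\Lambda(\Theta')-\Lambda'(\Theta')\|\big),
\end{equation}
where $C$ depends only on $\kappa$ and $L$.
\end{thm}

\begin{proof}
Put $\lambda=L^2/\kappa$ and $\gamma=(1-\kappa^2/L^2)^{1/2}<1$. System
\eqref{eq:abs} is \eqref{eq:lin} with
$w=w(\Theta)\triangleq\lambda\Theta-\Lambda(\Theta)$, so its solutions are
exactly the fixed points of $\Theta\mapsto R(\xi,w(\Theta))$. Expanding the
square, we find
\[
\|w(\Theta)-w(\Theta')\|^2
\le(\lambda^2-2\lambda\kappa+L^2)\|\Delta\Theta\|^2
=\lambda^2\gamma^2\|\Delta\Theta\|^2 .
\]
By \eqref{eq:linest}, the map is a contraction with ratio $\gamma$, and so has
a unique fixed point.

For \eqref{eq:stab}, let $\varepsilon=\|\Lambda(\Theta')-\Lambda'(\Theta')\|$.
The inputs $w$ of the two solutions satisfy
$\|\Delta w\|\le\lambda\gamma\|\Delta\Theta\|+\varepsilon$. The first estimate
in \eqref{eq:linest} gives
$(1-\gamma)\|\Delta\Theta\|\le\lambda^{-1/2}|\Delta\xi|_2+\varepsilon/\lambda$,
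and the second then bounds $|\Delta Y_0|_2$.
\end{proof}

We now allow any initial value $\chi\in\LL(\cF_0)$ in place of $x$ in
\eqref{eq:ind}.

\begin{cor}\label{cor:solv}
Under Assumption \ref{as:H}, for all $\xi,\chi\in\LL(\cF_0)$, the FBSDEs
\eqref{eq:pop} and \eqref{eq:ind} have unique solutions $\Theta^\xi$ and
$\Theta^{\chi,\xi}$. Moreover $\Theta^{\xi,\xi}=\Theta^\xi$ and, with $C$
depending only on $H$ and $r$,
\begin{equation}\label{eq:lip}
|Y^{\chi,\xi}_0-Y^{\chi',\xi'}_0|_2\le C\big(|\chi-\chi'|_2+|\xi-\xi'|_2\big).
\end{equation}
\end{cor}

\begin{proof}
For a real process $S\in L^2_r$, define, for almost every $t$,
\[
\Lambda_S(\Theta)_t\triangleq
\big(\pa_xH(X_t,\cL_{S_t},Y_t)-\rho Y_t,\ \
\rho X_t-\pa_yH(X_t,\cL_{S_t},Y_t)\big).
\]
Since $\cW_2(\cL_{S_t},\cL_{S'_t})\le|\Delta S_t|_2$, the map
$(S,\Theta)\mapsto\Lambda_S(\Theta)$ is Lipschitz with values in $L^2_r$, and
\eqref{eq:mono} gives
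\[
\langle\Lambda_S(\Theta)-\Lambda_{S'}(\Theta'),\Delta\Theta\rangle
\ge\kappa\|\Delta\Theta\|^2+c\big(\|\Delta X\|^2-\|\Delta S\|^2\big).
\]
Thus \eqref{eq:Lambda} holds for $\Theta\mapsto\Lambda_X(\Theta)$, and also
for $\Lambda_S$ with $S$ fixed. The first choice turns \eqref{eq:abs} into
\eqref{eq:pop}. The second, with $S=X^\xi$, turns it into \eqref{eq:ind}.
Uniqueness gives $\Theta^{\xi,\xi}=\Theta^\xi$. For the first choice,
\eqref{eq:stab} gives $\|X^\xi-X^{\xi'}\|\le C|\Delta\xi|_2$. For the second,
it bounds the left side of \eqref{eq:lip} by
$C(|\Delta\chi|_2+\|X^\xi-X^{\xi'}\|)$.
\end{proof}

\section{Feedback representation}\label{sec:rep}

\subsection{Weak uniqueness}

The \emph{canonical set-up} for $\mu\in\cP_2$ is $\R\times C([0,\infty))$ with
the completed product of $\mu$ and Wiener measure. The first coordinate is the
initial value, and together with the null sets it generates $\cF_0$. The
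second coordinate is the Brownian motion. Since we can solve our equations on
this set-up, we need only the elementary part of the Yamada--Watanabe theory
\cite{YW}, namely that a strong solution can be transported.

\begin{lem}\label{lem:weak}
Let $G,F$ be deterministic Borel functions, and suppose that
\[
\rd X_t=G(t,X_t,Y_t,\cL_{X_t})\,\rd t+\rd B_t,\qquad
\rd Y_t=-F(t,X_t,Y_t,\cL_{X_t})\,\rd t+Z_t\,\rd B_t
\]
has a solution $\Phi$ on the canonical set-up for $\mu$. On any set-up, and
for any $\xi\in\LL(\cF_0)$ with law $\mu$, the triple $\Phi(\xi,B)$ is a
solution with $X_0=\xi$. In particular, wherever the solution is unique,
$(X_0,B,X,Y,\int_0^\cdot Z_s\,\rd s)$ has the same law as on the canonical
set-up.
\end{lem}

\begin{proof}
The map $(\xi,B)$ into the canonical space preserves the measure, and it pulls
the canonical $\sigma$-field at time $t$ back into $\cF_t$. Composition with
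it therefore preserves progressive measurability, laws, $L^2_r$ norms and time
integrals. It preserves It\^o integrals of simple integrands, and hence of
square-integrable ones by the It\^o isometry. So it takes a solution to a
solution.
\end{proof}

\subsection{The decoupling field}

\begin{thm}\label{thm:field}
Under Assumption \ref{as:H}, there is a Lipschitz function
$\cV:\R\times\cP_2\to\R$ such that, on every set-up and for all
$\xi,\chi\in\LL(\cF_0)$, almost surely,
\begin{equation}\label{eq:field}
Y^{\chi,\xi}_t=\cV(X^{\chi,\xi}_t,\cL_{X^\xi_t}),\qquad
Y^\xi_t=\cV(X^\xi_t,\cL_{X^\xi_t}),\qquad t\ge0 .
\end{equation}
\end{thm}

\begin{proof}
By Corollary \ref{cor:solv} and Lemma \ref{lem:weak}, the flow
$(\cL_{X^\xi_t})_{t\ge0}$ depends only on $\mu=\cL_\xi$. So \eqref{eq:ind} has
deterministic coefficients which depend only on $\mu$. Apply Lemma
\ref{lem:weak} to \eqref{eq:ind} with initial law $\delta_x$. The canonical
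$\cF_0$ is then trivial, so $Y^{x,\xi}_0$ is a constant $\cV(x,\mu)$, the same
on every set-up. Estimate \eqref{eq:lip}, with $\xi,\xi'$ optimally coupled,
shows that $\cV$ is Lipschitz.

We pass to random initial values in the usual way; compare
\cite[Theorem 3.4]{SY2}. If $\chi=\sum_ix_i\mathbf 1_{A_i}$ for a finite
$\cF_0$-measurable partition $(A_i)$, then
$\sum_i\mathbf 1_{A_i}\Theta^{x_i,\xi}$ solves \eqref{eq:ind} from $\chi$. By
uniqueness,
\begin{equation}\label{eq:zero}
Y^{\chi,\xi}_0=\cV(\chi,\cL_\xi).
\end{equation}
Both sides are continuous in $\chi\in\LL(\cF_0)$, so \eqref{eq:zero} holds for
all $\chi$.

On the set-up shifted by $t$, the processes $\Theta^\xi_{t+\cdot}$ and
$\Theta^{\chi,\xi}_{t+\cdot}$ solve \eqref{eq:pop} and \eqref{eq:ind} from
$X^\xi_t$ and $X^{\chi,\xi}_t$. There, \eqref{eq:zero} is the first identity in
\eqref{eq:field} at time $t$. Both sides are continuous in $t$, so it holds
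for all $t$ simultaneously. The second identity is the case $\chi=\xi$.
\end{proof}

\subsection{The Nash equilibrium}

The next corollary is not needed for the viscosity property. It gives a Nash
equilibrium in the sense of \cite[Definition 3.2]{SY}. The proof is the usual
sufficiency argument for the maximum principle, as in \cite[Theorem 4.2]{SY}.

\begin{cor}\label{cor:nash}
Let Assumption \ref{as:game} hold, and let $b_1<r/2$. Fix $\xi\in\LL(\cF_0)$
and put $\mu_t=\cL_{X^\xi_t}$. The feedback
$\alpha^*(x,\mu)\triangleq\hat\alpha(x,\cV(x,\mu))$ is Lipschitz, its
closed-loop states are $X^\xi$ and $X^{x,\xi}$, and
$\mu_t=\int\mathbb P(X^{x,\xi}_t\in\cdot)\,\mu_0(\rd x)$. For every $x$, the
control $\alpha_t=\alpha^*(X^{x,\xi}_t,\mu_t)$ minimizes \eqref{eq:cost} over
$L^2_r$.
\end{cor}

\begin{proof}
By Lemma \ref{lem:H} and Theorem \ref{thm:field}, $\alpha^*$ is Lipschitz, and
both states solve the Lipschitz SDE
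$\rd X_t=b(X_t,\mu_t,\alpha^*(X_t,\mu_t))\,\rd t+\rd B_t$. Conditioning on
$\xi$ gives the formula for $\mu_t$.

For $\beta\in L^2_r$, the process
$P=X^{x,\beta}-X^{x,\xi}=b_3I_{\rho-b_1}(\beta-\alpha)$ belongs to $L^2_r$.
Write $Y=Y^{x,\xi}$, and evaluate the derivatives of $f$ along
$(X^{x,\xi}_t,\mu_t,\alpha_t)$. Then $\pa_af=-b_3Y$, and $Y$ has drift
$(r-b_1)Y-\pa_xf$. Lemma \ref{lem:ibp} gives
$\langle P,\pa_xf\rangle=b_3\langle\beta-\alpha,Y\rangle$. By convexity,
\[
J(\beta)-J(\alpha)\ge
\langle P,\pa_xf\rangle+\langle\beta-\alpha,\pa_af\rangle=0 .\qedhere
\]
\end{proof}

\section{Viscosity solution of the elliptic PDE}\label{sec:visc}

For a Lipschitz function $\cU$ and a test function $\Psi$, put
$g(x,\mu)\triangleq\pa_yH(x,\mu,\cU(x,\mu))$ and
\begin{equation}\label{eq:Gamma}
\begin{split}
\Gamma(x,\mu)\triangleq{}&\pa_xH(x,\mu,\cU(x,\mu))-r\cU(x,\mu)
+g(x,\mu)\,\pa_x\Psi(x,\mu)+\tfrac12\pa_{xx}\Psi(x,\mu)\\
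&+\int_\R\Big[\pa_\mu\Psi(x,\mu,v)\,g(v,\mu)
+\tfrac12\pa_v\pa_\mu\Psi(x,\mu,v)\Big]\mu(\rd v).
\end{split}
\end{equation}
We use the notion of solution in \cite[Definition 6.2]{SY}.

\begin{defn}
The function $\cU$ is a \emph{viscosity solution} of \eqref{eq:pde} if, for
every test function $\Psi$, we have $\Gamma\ge0$ at each local maximum of
$\cU-\Psi$ and $\Gamma\le0$ at each local minimum.
\end{defn}

\begin{thm}\label{thm:main}
Let Assumption \ref{as:H} hold, as it does under Assumption \ref{as:game}.
Then \eqref{eq:pop} and \eqref{eq:ind} have unique solutions in $L^2_r$ for
all $x\in\R$ and $\xi\in\LL(\cF_0)$. The value $Y^{x,\xi}_0$ is a constant
$\cV(x,\cL_\xi)$ depending only on $x$ and the law of $\xi$. The function
$\cV$ is Lipschitz on $\R\times\cP_2$ and is a viscosity solution of
\eqref{eq:pde}.
\end{thm}

\begin{proof}
By Lemma \ref{lem:H}, Corollary \ref{cor:solv} and Theorem \ref{thm:field},
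only the viscosity property remains. We use a direct form of the classical
argument \cite{PP}, which also underlies the proof in \cite{SY}.

Take $\cU=\cV$ in \eqref{eq:Gamma}, and let $\cV-\Psi$ have a local maximum at
$(x_0,\mu_0)$. Choose $\xi$ with law $\mu_0$, and write $\mu_t=\cL_{X^\xi_t}$
and $(X,Y,Z)=(X^{x_0,\xi},Y^{x_0,\xi},Z^{x_0,\xi})$. By \eqref{eq:field},
$\cV(X_t,\mu_t)=Y_t$, and the drifts of $X$ and $X^\xi$ are $g(X_t,\mu_t)$ and
$g(X^\xi_t,\mu_t)$. Subtracting \eqref{eq:ito} from the equation for $Y$ gives
\begin{equation}\label{eq:diff}
\rd(\cV-\Psi)(X_t,\mu_t)
=-\Gamma(X_t,\mu_t)\,\rd t+\big[Z_t-\pa_x\Psi(X_t,\mu_t)\big]\rd B_t .
\end{equation}
The flow $t\mapsto\mu_t$ is continuous, so there is $\delta>0$ such that
\[
(\cV-\Psi)(x,\mu_t)\le(\cV-\Psi)(x_0,\mu_0)\quad\text{for }
(t,x)\in N\triangleq[0,\delta]\times[x_0-\delta,x_0+\delta].
\]

The function $(t,x)\mapsto\Gamma(x,\mu_t)$ is continuous on $N$. Indeed,
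$\pa_v\pa_\mu\Psi(x,\mu_t,v)$ is bounded on $N\times\R$, and
$\pa_\mu\Psi(x,\mu_t,0)$ is bounded on $N$. So the integrand in
\eqref{eq:Gamma}, which is continuous, is bounded by $C(1+v^2)$. Write the
integral as an expectation at $v=X^\xi_t$. Dominated convergence then applies,
because $\sup_{t\le\delta}|X^\xi_t|$ is square integrable.

Let $\tau=\inf\{t:|X_t-x_0|\ge\delta\}$, which is almost surely positive. For
$0<h\le\delta$, integrate \eqref{eq:diff} up to $h\wedge\tau$. The stochastic
integral has mean zero and the left side is nonpositive. Hence
\[
\E\Big[\frac1h\int_0^{h\wedge\tau}\Gamma(X_t,\mu_t)\,\rd t\Big]\ge0 .
\]
As $h\downarrow0$, bounded convergence gives $\Gamma(x_0,\mu_0)\ge0$. At a
local minimum, the same argument applies with the inequalities reversed.
\end{proof}

\end{document}
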